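# Robust Private Information Retrieval on Coded Data When Failures Depend on the Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal $\nu$-robust PIR scheme on $(n,k)$ MDS coded data sends a second layer of queries only when some nodes are unresponsive. We ask what privacy costs when a node's silence may depend on its own query, so that the user's reaction passes information between non-colluding nodes. We answer this for two-layer schemes, linear or not, as the number of files grows. For $L$-bit files and leakage $\varepsilon$, the optimal extra download is $\Theta(\min\{L,\log(1/\varepsilon)\})$ bits, up to a bounded number of field symbols, with constants depending only on $n$. With zero leakage and bounded costs, the user must pay for $\nu$ failures even when none occurs. This is exact for $\nu=1$, and holds up to $O_{k,\nu}(1/n)$ of a node in general.

## I. Introduction

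A user of a distributed storage system (DSS) can hide which file it downloads by running a private information retrieval (PIR) scheme [1]. The efficiency of a scheme is measured by its communication price of privacy ($cPoP$), the download divided by the file size.

For data stored with an $(n,k)$ MDS code, Tajeddine and El Rouayheb [2] constructed *universal $\nu$-robust* schemes. The user first queries all the nodes. If $t\le\nu$ of them stay silent, a second layer of queries makes up for the missing responses. For every $t$, these schemes achieve the asymptotically optimal value

$$cPoP=\frac{n_t}{n_t-k},\qquad n_t=n-t. \tag{1}$$

Privacy is proved in [2] for each fixed set of silent nodes. However, a query determines what a node has to read, and so it can determine whether the node answers.

**Example 1.** Take the $(4,2)$ example of [2] over $GF(3)$. To retrieve file $f$, the user sends a uniform vector $\mathbf u$ to nodes 1 and 2, and $\mathbf u+\mathbf e_f$ to nodes 3 and 4. If one node is silent, the other three are queried again.

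Suppose that node 3 holds its block of file 1 on a bad sector, and hangs exactly when the first entry of its query is nonzero. If $u_1=0$, node 1 is queried again if and only if $f=1$. If $u_1=2$, it is queried again if and only if $f\ne1$. With probability $2/3$, the view of node 1 therefore determines whether $f=1$, although no two nodes have communicated.

The leak is caused by the adaptivity that makes the scheme universal. We ask whether a different design avoids it, and at what cost.

**Example 1 (continued).** Read the same storage over $GF(3^{52})$, with 100 stripes per file. Each node's first query then has 100 rows. Append one uniform *decoy* row and mix the 101 rows by a random invertible matrix, independently for each node. Whatever rule governs the silence of the faulty node, the leakage falls from at least $2/3$ to at most $3^{-26}$. With no failure, the $cPoP$ rises only from $2$ to $2.02$. In contrast, we will see that zero leakage forces an asymptotic $cPoP$ of $3$, the price of an actual failure.

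*Related work:* Robust PIR was introduced in [3]. Its capacity on replicated data was found in [4], and the capacity of PIR on MDS coded data in [5]. The non-robust coded scheme used below is from [6], and collusion on coded data is treated in [7], [8]. Universality was extended to colluding nodes by Staircase-PIR [9], and to secure coded storage with changing stragglers by Zhu and Tang [10]. The privacy conditions in [2], [9], [10] do not account for a dependence of the stragglers on the queries.

Selective failure is studied in PIR with malicious servers, where a corrupt coalition learns whether the user accepted its answers [11]–[13]. Here, a node that behaves correctly learns about another node's query. This is close in spirit to security with friends and foes [14] and to leakage-resilient secret sharing [15], [16]. The decoy construction rests on the principle, used in [17], that random subspaces resist leakage. We know of no earlier bounds on the cost of universality in this setting.

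*Contributions:* For two-layer schemes on any MDS code, we give:

1. a scheme that exceeds (1) by $s$ symbols per node and whose leakage is exponentially small in $s$;
2. the asymptotic failure-free cost of zero leakage, exactly for $\nu=1$ and up to $O_{k,\nu}(1/n)$ of a node otherwise;
3. a converse showing that, for many files, our two constructions have the optimal order of overhead at every leakage level.

The converses allow nonlinear responses.

## II. System Model and Main Results

*DSS:* There are $m$ independent uniform files $X_1,\dots,X_m\in GF(q)^{\alpha\times k}$. Each has $\alpha$ rows, called stripes, and $L=k\alpha\log q$ bits. Logarithms are to base 2. Let $X$ be the $m\alpha\times k$ stack of the files. Node $i\in[n]$ stores $W_i=X\mathbf c_i$, where any $k$ of the given vectors $\mathbf c_1,\dots,\mathbf c_n$ are linearly independent. We assume $1\le\nu\le n-k-1$.

*PIR:* A query is a string that specifies a finite alphabet and a function from the node's data to that alphabet. Its *length* is the logarithm of the alphabet size. A linear query is a matrix $Q$, with response $QW_i$.

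In a *two-layer $\nu$-robust scheme*, the user holds an index $f$ and private randomness $\omega$, which has finite range and is independent of $(f,X)$.

- In layer 1, node $i$ receives a query $Q_i$ determined by $(f,\omega)$. A set $S$ of at most $\nu$ nodes stays silent.
- In layer 2, node $i$ receives $R_i^S$, determined by $(f,\omega,S)$. This is either a query, which is answered, or the symbol $\varnothing$, meaning no query. As in [2], $R_i^S=\varnothing$ if $S$ is empty or $i\in S$.

The user must always decode $X_f$. Let $D_t$ be the largest total length of the responses received when $|S|=t$, and put $cPoP_t=D_t/L$. Upload is not counted.

*Silence:* Node $j$ has a *rule* $\sigma_j$ that maps queries to $[0,1]$. It is silent with probability $\sigma_j(Q_j)$, using its own independent coins. At most $\nu$ rules are not identically zero. The *view* of node $i$ consists of $Q_i$, its own silence, and $R_i^S$.

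**Definition 1 (Leakage).** The leakage of a scheme is the largest total variation distance between the views of a node under two values of $f$, over all nodes and all choices of rules.

Allowing only the constant rules $0$ and $1$ gives the privacy notion of [2].

**Theorem 1.** *Let $\alpha$ be divisible by $n_t-k$ for all $0\le t\le\nu$, and let $s\ge0$ be an integer. For every $m$, the linear decoy scheme of Section III is $\nu$-robust, is perfectly private for each fixed $S$, and has*

$$cPoP_t=\frac{n_t}{n_t-k}+\frac{s\,n_t}{k\alpha}\quad(0\le t\le\nu),\qquad \text{leakage}\le\nu\,q^{-s/2}.$$

Next, consider sequences of zero-leakage two-layer $\nu$-robust schemes, indexed by $m$, in which every $cPoP_t$ stays bounded. The file size may vary with $m$. Let $cPoP^*$ be the infimum of $\liminf_{m\to\infty}cPoP_0$ over these sequences.

**Theorem 2.** *For every $(n,k)$ MDS code,*

$$\frac{n-\nu+\eta}{n-\nu+\eta-k}\ \le\ cPoP^*\ \le\ \frac{n-\nu}{n-\nu-k},$$

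*where $\eta=0$ if $\nu=1$, and otherwise $\eta=C_{k,\nu}/n$ for a constant depending only on $k$ and $\nu$. The spare scheme of Section III attains the upper bound for all $t\le\nu$.*

Finally, fix the code and the file size. Let $\Delta^*(\varepsilon)$ be the infimum of the $\Delta\ge0$ such that, for every $m$, some two-layer $\nu$-robust scheme has leakage at most $\varepsilon$ and

$$D_t\le\frac{n_t}{n_t-k}L+\Delta\qquad(0\le t\le\nu).$$

**Theorem 3.** *There are constants $c,C>0$, depending only on $n$, such that for all $0\le\varepsilon\le1$,*

$$c\min\Big\{L,\log\frac1\varepsilon\Big\}-C\ \le\ \Delta^*(\varepsilon)\ \le\ C\min\Big\{L,\log\frac1\varepsilon\Big\}+C\log q .$$

The case $\Delta=0$ of the proof shows that the leak in Example 1 cannot be avoided. If $L\ge2n^3$ and $m$ is large enough, every two-layer scheme that meets (1) has leakage at least a positive constant depending only on $n$.

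## III. Robust PIR Scheme Description

The base queries and layer 2 below restate the schemes of [6] and [2], with the balancing of layer 2 made explicit. The new step is the mixing with decoys. Let $\mathbf e_1,\dots,\mathbf e_\alpha\in GF(q)^{m\alpha}$ now denote the unit row vectors that select the stripes of file $f$.

**A. Layer 1.** Put $d=k\alpha/(n-k)$ and draw independent uniform rows $\mathbf u_1,\dots,\mathbf u_d\in GF(q)^{m\alpha}$. Each *base query* $P_j$ starts as the matrix with these rows. Then, for $p=0,\dots,k\alpha-1$, add $\mathbf e_{1+\lfloor p/k\rfloor}$ to row $1+\lfloor p/(n-k)\rfloor$ of the base query of node $1+(p\bmod n)$.

Call the $\mathbf u_a$ and $\mathbf e_b$ *targets*. We say that $\mathbf u_a$ is *assigned* to the nodes whose row $a$ is unchanged, and $\mathbf e_b$ to the nodes where it was added. Every target is assigned to $k$ distinct nodes, and every node has $d$ assignments.

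Independently for each $j$, draw a uniform $s\times m\alpha$ matrix $Z_j$ and a uniform invertible matrix $M_j$ of order $d+s$. Send

$$Q_j=M_j\begin{bmatrix}P_j\\ Z_j\end{bmatrix}.$$

**B. Layer 2.** Let $|S|=t\ge1$, and define the integer

$$d'=\frac{td}{n_t-k}=\frac{k\alpha}{n_t-k}-d .$$

Suppose target $\mathbf v$ was assigned to $\gamma_{\mathbf v}$ silent nodes, so that $\sum_{\mathbf v}\gamma_{\mathbf v}=td$. Reassign it to $\gamma_{\mathbf v}$ of the $n_t-k+\gamma_{\mathbf v}$ responsive nodes that do not have it yet.

This can be done with at most $d'$ new assignments per node. Indeed, spreading each target evenly over its candidates is a fractional solution with load at most $\sum_{\mathbf v}\gamma_{\mathbf v}/(n_t-k)=d'$. The integrality of network flows then gives an integral solution.

List the new assignments node by node and deal them cyclically into $d'$ subqueries. Each subquery gets $n_t-k$ assignments, at distinct nodes. For each subquery, draw a fresh uniform row $\mathbf w$. Send $\mathbf w+\mathbf v$ to a node assigned $\mathbf v$, and send $\mathbf w$ to the other $k$ responsive nodes.

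**C. The spare scheme.** Let $\alpha$ be divisible by $n-\nu-k$. Nodes $1,\dots,n-\nu$ are *active* and receive the base queries for $n-\nu$ nodes, without decoys. The other $\nu$ nodes are *spares* and receive a fixed query of length zero. In layer 2, the user picks a uniform injection from the silent active nodes to the responsive spares, and forwards each unanswered query along it.

**D. Example on Scheme Construction.**

**Example 2.** Let $(n,k)=(4,2)$, $\nu=1$, $\alpha=2$ and $s=1$. The decoy scheme uses the following rows.

| Node | Rows mixed by $M_j$ in layer 1 | Layer 2 if node 3 is silent |
|---|---|---|
| 1 | $\mathbf u_1+\mathbf e_1,\ \mathbf u_2,\ Z_1$ | $\mathbf w_1+\mathbf u_1,\ \mathbf w_2$ |
| 2 | $\mathbf u_1+\mathbf e_1,\ \mathbf u_2,\ Z_2$ | $\mathbf w_1,\ \mathbf w_2+\mathbf e_2$ |
| 3 | $\mathbf u_1,\ \mathbf u_2+\mathbf e_2,\ Z_3$ | $\varnothing$ |
| 4 | $\mathbf u_1,\ \mathbf u_2+\mathbf e_2,\ Z_4$ | $\mathbf w_1,\ \mathbf w_2$ |

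The two targets of node 3, namely $\mathbf u_1$ and $\mathbf e_2$, move to nodes 1 and 2.

## IV. Proof of Theorem 1

*Decodability:* The user inverts $M_j$ to obtain $P_jW_j$. In each subquery of layer 2, the $k$ responses to $\mathbf w$ determine $\mathbf wX$. This yields $\mathbf vW_j$ for every new assignment. Each $\mathbf u_aW_j$ is now known at $k$ nodes, so $\mathbf u_aX$ is known and can be cancelled from layer 1. Each $\mathbf e_bW_j$ is then known at $k$ nodes, which gives the file.

*Cost:* Each responsive node returns $k\alpha/(n_t-k)+s$ symbols.

*Privacy:* For fixed $S$ and $f$, the rows of $P_i$ and $R_i^S$ are independent and uniform, and their number does not depend on $f$. This gives perfect privacy for fixed $S$.

We now show that a node's silence is almost independent of its base query. Fix $f$ and a node, and drop the node's subscript. Put $h(P)=\mathbb E[\sigma(Q)\mid P]$. The matrix $Q$ is uniform and independent of $M$, and $P=GQ$, where $G$ consists of the first $d$ rows of $M^{-1}$. The Fourier coefficients on the additive groups of matrices therefore satisfy

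$$\hat h(Y)=\mathbb E_G\,\hat\sigma(G^{\mathsf T}Y).$$

Invertible matrices act transitively, from the left, on the matrices of a given size and row space. Hence $G^{\mathsf T}Y$ is uniform among the matrices with $d+s$ rows and the row space of $Y$.

A given space of dimension $\rho\ge1$ is the row space of $\prod_{a=0}^{\rho-1}(q^d-q^a)$ matrices with $d$ rows. This is at most $q^{-s}$ times the corresponding count for $d+s$ rows. By Jensen's inequality and Parseval's identity,

$$\operatorname{Var}h=\sum_{Y\neq0}|\hat h(Y)|^2\le q^{-s}\sum_{Y'\ne0}|\hat\sigma(Y')|^2=q^{-s}\operatorname{Var}\sigma\le\frac{q^{-s}}4 .$$

Thus $\mathbb E|h_j(P_j)-\pi_j|\le q^{-s/2}/2$, where $\pi_j=\mathbb E\,\sigma_j(Q_j)$ does not depend on $f$.

Fix an observing node $i$. Condition on all the user's randomness except the matrices $M_j$ and $Z_j$. The pairs consisting of $Q_j$ and the silence of node $j$ are then independent across nodes, and node $j$ is silent with probability $h_j(P_j)$.

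For each $j\ne i$, replace its silence by an independent coin of bias $\pi_j$. This changes the view of node $i$ by at most $\nu q^{-s/2}/2$ in total variation. After the replacement, the view does not depend on $f$, by privacy for fixed $S$. The triangle inequality completes the proof. ∎

## V. Proof of Theorem 2

### A. The spare scheme

*Decodability:* The base queries do not depend on the code, and any $n-\nu$ nodes store an $(n-\nu,k)$ MDS code. Each base query is answered by exactly one node, and these nodes are distinct. The user therefore decodes as in Section IV, with $cPoP_t=(n-\nu)/(n-\nu-k)$.

*Privacy:* An active node sees only a uniform matrix and its own silence. The set of silent spares is independent of $f$ and of the active nodes' queries and silences. Condition on this set, and let $b$ spares be responsive. A given responsive spare receives the matrix $P$ with probability

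$$\frac1b\sum_{j\le n-\nu}\Pr(Q_j=P\mid f)\,\sigma_j(P),$$

which does not depend on $f$. So the leakage is zero.

### B. Three properties of two-layer schemes

The following properties hold for any scheme with leakage at most $\varepsilon$, and are used again in Section VI.

Take $f$ uniform, and call $(f,\omega)$ a *run*. Entropies are taken over $X$, with the run fixed. Let $A_i$ be the response to $Q_i$ and $\ell_i$ its length, and write $\ell(B)=\sum_{i\in B}\ell_i$. Put

$$N_j=\{i:R_i^{\{j\}}\ne\varnothing\},\qquad D=\max_tD_t,\qquad\delta=D/\sqrt m,\qquad L'=L-k\delta .$$

Thus $N_j$ is the set of nodes queried again when only $j$ is silent.

**Property 1.** *Let $\theta$ be any file index.*

*(a) For responses of a set $K$ of $k$ nodes, $I(X_\theta;A_K)=\sum_{i\in K}I(X_\theta;A_i)$.*

*(b) For any tree on a set $B$ of $k+1$ nodes,*

$$I(X_\theta;A_B)\le\sum_{\text{edges }\{i,j\}}I(X_\theta;A_i,A_j\mid W_{B\setminus\{i,j\}}).$$

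*Proof.* (a) As in [5], the contents of $k$ nodes are independent. So the pairs $(X_\theta\mathbf c_i,A_i)$, $i\in K$, are independent, and their first components together are equivalent to $X_\theta$.

(b) For each edge $e$, choose a nonzero row $\mathbf g_e$ with $\mathbf g_e\mathbf c_i=0$ for the $k-1$ nodes $i\in B\setminus e$. By the MDS property, $\mathbf g_e\mathbf c_i\ne0$ at both ends of $e$. Every nonempty set of tree edges has a leaf, so the $k$ rows $\mathbf g_e$ are linearly independent.

Write $X=\sum_eV_e\mathbf g_e$, where the columns $V_e$ are independent and uniform. Let $V_{e,\theta}$ be the part of $V_e$ belonging to file $\theta$, and let $V_{-e}$ denote the other columns. Then $V_{-e}$ and $W_{B\setminus e}$ determine each other. The chain rule and independence give

$$I(X_\theta;A_B)\le\sum_eI(V_{e,\theta};A_B,V_{-e})=\sum_eI(V_{e,\theta};A_B\mid W_{B\setminus e}).$$

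Finally, $A_{B\setminus e}$ is a function of $W_{B\setminus e}$, and $V_{e,\theta}$ is a function of $X_\theta$. ∎

Call a pair $\{i,j\}$ *$\theta$-safe* if $I(X_\theta;A_i,A_j\mid W_T)\le\delta$ for every set $T$ of $k-1$ other nodes. This depends only on $\theta$, $Q_i$ and $Q_j$. The $f$-safe pairs form the *safe graph* of the run.

Call the run *regular* if, for all $i\ne j$, the responses of node $i$ to $Q_i$ and $R_i^{\{j\}}$ together carry at most $\delta$ bits of information about $X_f$.

**Property 2.** *(a) In any run, a given pair fails to be $\theta$-safe for at most $2^n\sqrt m$ indices $\theta$.*

*(b) A run is irregular with probability at most $n^2(\varepsilon+m^{-1/2})$.*

*Proof.* The files are independent given $W_T$, so

$$\sum_\theta I(X_\theta;A_i,A_j\mid W_T)\le D. \tag{2}$$

This gives (a). Likewise, the responses to a fixed $(Q_i,R_i^{\{j\}})$ carry more than $\delta$ bits about at most $\sqrt m$ files. Applying the rule $\sigma_j\equiv1$ shows that the laws of $(Q_i,R_i^{\{j\}})$ under $f=\theta$ and $f=1$ differ by at most $\varepsilon$. Averaging over $\theta$ and summing over $i,j$ gives (b). ∎

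Call a set $B$ of $k+1$ nodes *good* if it is connected in the safe graph, or if it contains $\{j\}\cup N_j$ for some $j$.

**Property 3.** *In a regular run, if $|B|=k$ or $B$ is good, then $\ell(B^c)\ge H(A_{B^c})\ge L'$.*

*Proof.* Decodability with no failure gives

$$L\le I(X_f;A_B)+H(A_{B^c}). \tag{3}$$

If $|B|=k$ or $B$ is connected, Property 1 bounds the first term by $k\delta$.

If $B\supseteq\{j\}\cup N_j$, use decodability with $S=\{j\}$ instead. The nodes outside $B$ answer only layer 1. The responses of $B\setminus\{j\}$ in both layers carry at most $k\delta$ bits about $X_f$, by Property 1(a). ∎

### C. What zero leakage implies

Let $\varepsilon=0$. Below, $o(1)$ refers to $m\to\infty$. Since $D/L$ is bounded, $L'/L\to1$.

For $|T|\le\nu$ and $i\notin T$, define

$$\kappa_i(T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\,\mathbf 1[R_i^S\ne\varnothing],\qquad\text{so that}\qquad\mathbf 1[R_i^S\ne\varnothing]=\sum_{T\subseteq S}\kappa_i(T). \tag{4}$$

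The empty set contributes zero, $\kappa_i(\{j\})=\mathbf 1[i\in N_j]$, and $|\kappa_i(T)|\le2^\nu$.

Give the nodes of $T$ rules with values in $\{0,1\}$, and give all other nodes the zero rule. The probability that node $i$ receives $Q_i=a$ and is queried again equals

$$\sum_{T'\subseteq T}\mathbb E\Big[\mathbf 1[Q_i=a]\,\kappa_i(T')\prod_{j\in T'}\sigma_j(Q_j)\ \Big|\ f\Big].$$

This does not depend on $f$. By induction on $|T|$, neither does the term $T'=T$. Take the rules to be indicators of single queries and use linearity. It follows that $\mathbb E[\kappa_i(T)\Psi(Q_i,Q_T)\mid f]$ does not depend on $f$, for any function $\Psi$.

We may therefore evaluate a test about file $\theta$ under $f=1$ instead of $f=\theta$. Average over $\theta$ and apply Property 2(a). For any $g$ with values in $[0,1]$ and any fixed set $\mathcal E$ of pairs in $T\cup\{i\}$, we get

$$\mathbb E\big[\kappa_i(T)\,g(Q_i)\,\mathbf 1[\text{some pair of }\mathcal E\text{ is not }f\text{-safe}]\big]=o(1), \tag{5}$$

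uniformly in $g$.

Call a run *typical* if it is regular and $\{i,j\}$ is in the safe graph whenever $i\in N_j$. By Property 2(b), and (5) with $T=\{j\}$, a run is typical with probability $1-o(1)$.

In a typical run, every node $j$ lies in a good set. If $|N_j|\ge k$, take $j$ and any $k$ nodes of $N_j$. Otherwise, extend $\{j\}\cup N_j$ to $k+1$ nodes.

### D. Optimality for $\nu=1$

Fix a typical run. Let $r=n-k-1$, and let $\ell^*$ be the sum of the $k$ largest lengths. We claim that some good set $B$ has $\ell(B^c)\le r\ell^*/k$.

If $r\ge k$, any good set works, because the average of any $r$ lengths is at most $\ell^*/k$.

If $r<k$, let $U$ be the set of the $2r+1$ nodes with the shortest responses. The $r$ longest of these are the $r$ shortest among the $k$ longest overall. So it suffices to find a good $B$ with $B^c\subseteq U$. There are two cases.

- *Case 1: some set $\{j\}\cup N_j$ misses at least $r$ nodes of $U$.* Let $B^c$ consist of $r$ of them.
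- *Case 2: every set $\{j\}\cup N_j$ misses at most $r-1$ nodes of $U$.* Pick $w\in U$, and let $U'$ consist of $w$ and $r$ nodes of $N_w\cap U$. Then $U'$ is connected in the safe graph. It meets every $\{j\}\cup N_j$, so every node outside $U'$ has a neighbor in $U'$. Hence $B=U'\cup U^c$ is connected, and it has $k+1$ nodes.

This proves the claim. Property 3 now gives $L'\le r\ell^*/k$ and $L'\le D_0-\ell^*$. Therefore

$$\frac{D_0}{L'}\ge1+\frac kr=\frac{n-1}{n-1-k}.$$

### E. The bound for general $\nu$

In this subsection, the constants in $O(\cdot)$ depend only on $k$ and $\nu$. Put

$$\bar\ell=\frac{D_0-L'}k>0,\qquad z=n-k-\frac{L'}{\bar\ell},\qquad\text{so that}\qquad\frac{D_0}{L'}=\frac{n-z}{n-z-k}.$$

We must show $z\ge\nu-O(1/n)-o(1)$, so we may assume $z\le\nu$. Let $y_i=\max\{0,1-\ell_i/\bar\ell\}$, and write $y(B)=\sum_{i\in B}y_i$. The number $y_i\in[0,1]$ is a function of $Q_i$, and measures how close node $i$ is to being a spare.

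Consider a typical run. By Property 3, $\ell(B)\le k\bar\ell$ whenever $|B|=k$ or $B$ is good. This has three consequences.

First, the $n-k$ shortest responses have length at most $\bar\ell$. By Property 3, their $y_i$ sum to at most $z$. So each of the $k+1$ longest has $y_i\le z/(n-k)=O(1/n)$, and

$$y([n])\le z+O(1/n). \tag{6}$$

Second, every good set has $y(B)\ge1$. Apply this to a good set containing $j$, built as at the end of Section V-C, with any added nodes taken from the $k+1$ longest. We obtain

$$y_j+y(N_j)\ge1-O(1/n). \tag{7}$$

Third, the safe graph has $O(n)$ edges. Indeed, a maximal family of disjoint connected $(k+1)$-sets has at most $y([n])=O(1)$ members. Deleting them leaves components of at most $k$ nodes.

Now let $S$ be a uniform set of $\nu$ nodes, independent of the run. Multiply the second identity in (4) by $y_i$ and sum over $i\notin S$:

$$y([n])\ \ge\ \sum_{j\in S}y(N_j\setminus S)\ +\sum_{i\notin S}\ \sum_{T\subseteq S,\ |T|\ge2}y_i\,\kappa_i(T). \tag{8}$$

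We take expectations. Atypical runs contribute $o(1)$. In a typical run, (7) shows that the first sum is at least $\nu-O(1/n)-\nu\,y(S)$, and the mean of $y(S)$ over $S$ is $O(1/n)$.

In the double sum, the terms in which $T$ is not a clique of the safe graph contribute $o(1)$, by (5). The other terms vanish unless $S$ contains an edge of the safe graph. In a typical run this has probability $O(1/n)$, and the absolute values of these terms sum to at most $4^\nu y([n])=O(1)$.

Combining (6) and (8) gives $z\ge\nu-O(1/n)-o(1)$. ∎

## VI. Proof of Theorem 3

### A. Upper bound

Append fewer than $n!$ zero stripes to each file, so that the divisibility conditions hold. This costs $O_n(\log q)$ bits. The spare scheme has overhead $O_n(L+\log q)$. For $\varepsilon>0$, Theorem 1 with $s=\lceil2\log_q(\nu/\varepsilon)\rceil$ gives overhead $O_n(\log(1/\varepsilon)+\log q)$. Use the better of the two.

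### B. A small overhead produces a revealing pair

For the lower bound, fix $\Delta$ and $\varepsilon$ for which schemes exist for all $m$. Then $D$ is bounded and $\delta\to0$, so we may assume $k\delta\le1$. Put

$$\lambda=\frac L{n-k},\qquad\Delta'=\Delta+1,\qquad\Lambda=n^2\Delta'.$$

If $\lambda<2\Lambda$, then $L<2n^3(\Delta+1)$ and the bound holds. So assume $\lambda\ge2\Lambda$, which also gives $\lambda\ge8k$.

Fix a regular run. Let $x_i=\ell_i-\lambda$ for all $i$, or let $x_i=H(A_i)-\lambda$ for all $i$. In both cases the $x_i$ sum to at most $\Delta$, and any $n-k$ of them sum to at least $-1$, by Property 3. Hence any $k$ of them sum to at most $\Delta'$.

Sort the $x_i$ in decreasing order. Then $x_k\le\Delta'$ and $x_{k+1}\ge-\Delta'$, which imply $x_1\le k\Delta'$ and $x_n\ge-(n-k)\Delta'$. Thus, for every node,

$$\lambda-n\Delta'\le H(A_i)\le\ell_i\le\lambda+n\Delta'. \tag{9}$$

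Every set $B$ of $k+1$ nodes therefore has $\ell(B^c)\le L-\lambda+\Lambda\le L-\lambda/2<L'$. By Property 3, no set is good. In particular, $|N_j|>k$ for every $j$.

From now on let $j=n$. Choose $K\subseteq N_j$ with $|K|=k$. By (3), $I(X_f;A_K,A_j)\ge\lambda/2$. Apply Property 1(b) to the star centered at $j$. It gives some $i\in K$ such that, with $T=K\setminus\{i\}$,

$$I(X_f;A_i,A_j\mid W_T)\ge\frac\lambda{2k}. \tag{10}$$

Decodability gives $H(A_{[n]}\mid X_f)\le k\lambda+\Delta$. The independence of the responses in $K$, Property 1(a) and (9) give $H(A_K\mid X_f)\ge k\lambda-kn\Delta'-1$. Subtracting,

$$H(A_j\mid A_i,W_T,X_f)\le H(A_j\mid A_K,X_f)\le(kn+1)\Delta'\le\Lambda. \tag{11}$$

So the two responses together are informative about $X_f$, while one nearly determines the other once $W_T$ and $X_f$ are known. We now show that a single silence can detect this.

### C. A statistic that detects the pair

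Put $\Gamma=192k\Lambda$ and $\tau=2^{\Gamma-\lambda}$. Consider any $i\ne j$, any set $T$ of $k-1$ other nodes, and any index $\theta$. Call a value $a$ of $A_i$ *light* if $\Pr(A_i=a\mid X_\theta=x)\le\tau$ for all $x$, and likewise for $A_j$. Define

$$p_1(a,b)=\Pr(A_i=a,A_j=b\mid W_T,X_\theta),\qquad p_0(a,b)=\Pr(A_i=a,A_j=b\mid W_T),$$

$$\Phi_\theta(Q_i,Q_j)=\frac1\tau\,\mathbb E_X\sum_{a,b\text{ light}}\big(p_1(a,b)-p_0(a,b)\big)^2\ \ge0 .$$

**Property 4.** *(a) $\Phi_\theta$ is a difference of two terms of the form $\langle\phi(Q_i),\psi(Q_j)\rangle$, with real vectors of norm at most 1.*

*(b) In every run, $\sum_\theta\Phi_\theta\le2D/\tau$.*

*(c) For all large $m$, in every regular run, the $i$ and $T$ of (10) satisfy $\Phi_f\ge2^{-3\Gamma}/(96k)$.*

*Proof.* (a) Since $\mathbb E[p_1\mid W_T]=p_0$, we have $\tau\Phi_\theta=\mathbb E\sum p_1^2-\mathbb E\sum p_0^2$, with both sums over light values.

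Draw two copies of $X$ that share $(W_T,X_\theta)$ and are conditionally independent given it. Then $\mathbb E\sum p_1^2$ is the $L^2$ inner product of two indicators. One says that node $i$ gives the same light response on both copies, and the other says the same of node $j$. Each indicator is determined by one query.

Given $X_\theta$, the response $A_i$ is independent of $W_T$, by the MDS property. So the first indicator has squared norm $\mathbb E\sum_{a\text{ light}}\Pr(A_i=a\mid X_\theta)^2\le\tau$, and likewise for the second. The same argument applies to $p_0$, with copies that share only $W_T$.

(b) By Pinsker's inequality, $\tau\Phi_\theta\le2I(X_\theta;A_i,A_j\mid W_T)$. Now apply (2).

(c) Take $\theta=f$, draw $X$, and evaluate $p_0$ and $p_1$ at the actual responses. Let $E$ be the event $p_1\ge2p_0$. By (9), $\mathbb E[1/p_0]\le2^{\ell_i+\ell_j}\le2^{3\lambda}$. So (10) and Jensen's inequality give

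$$\frac\lambda{2k}\le\mathbb E\log\frac{p_1}{p_0}\le1+\Pr(E)\log\frac{2^{3\lambda}}{\Pr(E)}\le2+3\lambda\Pr(E).$$

Since $\lambda\ge8k$, we get $\Pr(E)\ge1/(12k)$. We remove the following events from $E$.

- *$A_i$ or $A_j$ is not light.* Each value $x$ of $X_f$ has probability $2^{-L}$. Regularity and Pinsker's inequality therefore give, for large $m$,
$$|\Pr(A_i=a\mid X_f=x)-\Pr(A_i=a)|\le\sqrt{2^{L+1}\delta}\le\tau/2.$$
So at most $2/\tau$ values are not light. If their total probability is $\beta$, then (9) gives
$$\lambda-\Lambda\le H(A_i)\le1+\beta(\lambda-\Gamma+1)+(1-\beta)(\lambda+\Lambda).$$
Hence $\beta\le3\Lambda/\Gamma$. The same bound holds for $A_j$.
- *The observed $A_i$ has probability below $2^{-\lambda-\Gamma}$ given $(W_T,X_f)$.* By (9), this happens with probability at most $2^{\Lambda-\Gamma}\le\Lambda/\Gamma$.
- *The observed $A_j$ has probability below $2^{-\Gamma}$ given $(A_i,W_T,X_f)$.* By (11) and Markov's inequality, this happens with probability at most $\Lambda/\Gamma$.

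The total probability removed is at most $8\Lambda/\Gamma=1/(24k)$. So with probability at least $1/(24k)$, both responses are light, $p_1-p_0\ge p_1/2$, and $p_1\ge2^{-\lambda-2\Gamma}$. Therefore

$$\Phi_f\ge\frac1\tau\cdot\frac{2^{-\lambda-2\Gamma}}4\cdot\frac1{24k}=\frac{2^{-3\Gamma}}{96k}.\qquad∎$$

### D. From the statistic to a silence rule

For $i\ne j$, let $\mu_\theta(a,b)=\Pr(Q_i=a,\,Q_j=b,\,i\in N_j\mid f=\theta)$. Suppose node $j$ is silent exactly when $Q_j\in\mathcal B$, and all other nodes respond. Then $\mu_\theta(\mathcal A\times\mathcal B)$ is the probability that node $i$ has $Q_i\in\mathcal A$ and is queried again.

Hence $|\mu_\theta(\mathcal A\times\mathcal B)-\mu_1(\mathcal A\times\mathcal B)|\le\varepsilon$ for all sets $\mathcal A$ and $\mathcal B$. Splitting into four rectangles gives

$$\Big|\sum_{a,b}(\mu_\theta-\mu_1)(a,b)\,\xi_a\zeta_b\Big|\le4\varepsilon\qquad\text{for all signs }\xi_a,\zeta_b\in\{\pm1\}.$$

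Grothendieck's inequality (see [18]) states that, for any real matrix, replacing the products of signs by inner products of vectors of norm at most 1 increases the maximum of such a sum by a factor less than 2. By Property 4(a), the integrals of $\Phi_\theta$ against $\mu_\theta$ and $\mu_1$ then differ by at most $16\varepsilon$. Averaging over $\theta$ and using Property 4(b),

$$\mathbb E\big[\Phi_f\,\mathbf 1[i\in N_j]\big]\le16\varepsilon+\frac{2D}{\tau m}.$$

Sum over the at most $n2^n$ choices of $(i,T)$. Properties 2(b) and 4(c) give

$$\big(1-n^2\varepsilon-o(1)\big)\frac{2^{-3\Gamma}}{96k}\le n2^n\big(16\varepsilon+o(1)\big).$$

Let $m\to\infty$. Either $\varepsilon\ge1/(2n^2)$, or $\varepsilon\ge2^{-3\Gamma}/(3072\,kn2^n)$. In both cases,

$$\log\frac1\varepsilon\le576\,kn^2(\Delta+1)+O(n).$$

Together with the case $L<2n^3(\Delta+1)$, this proves the lower bound. ∎

## VII. Conclusion

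When silence can depend on the query, a user who adapts to failures creates a channel between non-colluding nodes. For two-layer schemes with many files, closing this channel completely removes the whole benefit of universality for $\nu=1$, and all but $O_{k,\nu}(1/n)$ of a node in general. Reducing the leakage to $\varepsilon$ is much cheaper. For long files over a fixed field it costs $\Theta(\log(1/\varepsilon))$ extra bits. We have not determined the exact zero-leakage cost for $\nu\ge2$ or the best constants in Theorem 3. Schemes with more layers, in which nodes may fail at any layer, also remain to be studied.

## References

[1] B. Chor, E. Kushilevitz, O. Goldreich, and M. Sudan, "Private information retrieval," *J. ACM*, vol. 45, no. 6, 1998.

[2] R. Tajeddine and S. El Rouayheb, "Robust private information retrieval on coded data," *IEEE ISIT*, 2017, arXiv:1707.09916.

[3] A. Beimel and Y. Stahl, "Robust information-theoretic private information retrieval," *SCN*, 2002.

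[4] H. Sun and S. A. Jafar, "The capacity of robust private information retrieval with colluding databases," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, 2018.

[5] K. Banawan and S. Ulukus, "The capacity of private information retrieval from coded databases," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, 2018.

[6] R. Tajeddine and S. El Rouayheb, "Private information retrieval from MDS coded data in distributed storage systems," *IEEE ISIT*, 2016.

[7] R. Freij-Hollanti, O. W. Gnilke, C. Hollanti, and D. Karpuk, "Private information retrieval from coded databases with colluding servers," arXiv:1611.02062.

[8] R. Tajeddine, O. W. Gnilke, D. Karpuk, R. Freij-Hollanti, C. Hollanti, and S. El Rouayheb, "Private information retrieval schemes for coded data with arbitrary collusion patterns," *IEEE ISIT*, 2017.

[9] R. Bitar and S. El Rouayheb, "Staircase-PIR: Universally robust private information retrieval," arXiv:1806.08825.

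[10] J. Zhu and X. Tang, "A general coding framework for adaptive private information retrieval," arXiv:2506.07787.

[11] S. Colombo, K. Nikitin, H. Corrigan-Gibbs, D. J. Wu, and B. Ford, "Authenticated private information retrieval," *USENIX Security*, 2023.

[12] B. Alon and A. Beimel, "On the definition of malicious private information retrieval," *ITC*, 2025.

[13] P. Ke, Y. Qin, and L. F. Zhang, "Information-theoretic authenticated PIR: From PIR-RV to APIR," arXiv:2604.22505.

[14] B. Alon, E. Omri, and A. Paskin-Cherniavsky, "MPC with friends and foes," *CRYPTO*, 2020.

[15] F. Benhamouda, A. Degwekar, Y. Ishai, and T. Rabin, "On the local leakage resilience of linear secret sharing schemes," *CRYPTO*, 2018.

[16] A. Srinivasan and P. N. Vasudevan, "Leakage resilient secret sharing and applications," *CRYPTO*, 2019.

[17] Z. Brakerski, Y. T. Kalai, J. Katz, and V. Vaikuntanathan, "Overcoming the hole in the bucket: Public-key cryptography resilient to continual memory leakage," *IEEE FOCS*, 2010.

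[18] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM J. Comput.*, vol. 35, no. 4, 2006.
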